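# A Counting Proof of the Adaptiveness and Consistency Formulas for Online Ensemble Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Summary**

Adaptiveness and consistency measure how long an expert based learning algorithm takes to reach the preferred expert and how long it stays there. Young, Yao and Zhang computed both metrics for three algorithms by building three Markov chains, inverting a block matrix and solving three constrained optimization problems. This paper obtains the same formulas from three short lemmas, each of which covers all three algorithms. The experts win in cyclic order. The mean length of a turn follows by pairing each increase of a weight with a decrease. The worst case follows because a sum of powers is at most the power of the sum.

**KEYWORDS:** Adaptiveness and consistency, Ensemble learning, Mean hitting steps, Level crossing

## 1 | INTRODUCTION

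An online ensemble keeps a weight for each expert and revises the weights as data arrive. Two requirements compete in its design. It should abandon a poor expert quickly, but it should not abandon a good expert after a few unlucky samples. Young, Yao and Zhang [1] quantified these requirements by two mean hitting steps, the adaptiveness $t_A$ and the consistency $t_C$. Their main result, consisting of Propositions 3–5 and equations (24)–(26) of [1], evaluates both metrics for $N$-expert versions of the Weighted Majority Algorithm (WMA), the Winnow algorithm and the Multiple Expert Algorithm (MEA).

**Main Contributions** We give a short, self-contained proof of that result under the same assumptions. For $d\in\{1,2,\dots,\infty\}$ define

$$F_d(p)=\sum_{j=1}^{d}\frac{p^{\,j-1}}{(1-p)^{j}}, \tag{1}$$

with $F_d(0)=1$ and $F_d(1)=\infty$. If the preferred expert is correct with probability $p_\alpha>1/2$, the six formulas of [1] can be written as

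$$t_A=F_d(1-p_\alpha)+N-2,\qquad t_C=F_d(p_\alpha), \tag{2}$$

where $d=1$ for WMA, $d=\infty$ for Winnow, and $d=n$ for MEA with state variable $n$. The two proofs compare as follows.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Describe the weights | Lemmas 1–12, Propositions 1–2, Corollaries 1–2 | One induction (Lemma 1) |
| Find the mean hitting steps | Matrix inversion (Lemmas 13–15), then a limit for Winnow | One crossing count (Lemma 2) |
| Maximize over concepts | Three Lagrange multiplier calculations | The inequality $\sum x_i^k\le(\sum x_i)^k$ (Lemma 3) |

The adaptiveness of MEA is computed in [1] with $n$ held fixed. We prove that formula, and also find the exact value when $n$ advances as it does in the running algorithm.

**Related Literature** WMA and Winnow take their names from [2] and [3]. We study the versions in [1], which update only the winning expert. The two metrics were introduced for two experts in [4]. The closest work is [1], from which we take the state variables and the formulas, and we know of no other proof of its $N$-expert result.

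The ideas used below are classical. For finite $d$, the chain in Section 3 is Tsetlin's learning automaton with memory depth $d$ [5, 6]. For finite $d$, Lemma 2 is also a case of the known passage time formula for birth and death chains, which is derived by difference equations in [7, equation (11) and Proposition 4.1]. Our proof of it applies the standard balance of crossings over a cut [8, Chapter 1] to the expected visits in one excursion [9, Section 1.7]. Lemma 3 is a case of Petrović's inequality for convex functions [10]. Our contribution is the reduction of the whole result to these elementary facts. We prove each of them directly and assume none of the cited results.

Section 2 specifies the algorithms and the two problems. Section 3 gives a common model for the algorithms. Section 4 proves the formulas, Section 5 works through an example, and Section 6 concludes.

## 2 | ALGORITHMS AND PROBLEMS

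We work in the setting of [1].

**Assumption 1.** There are $N\ge2$ experts. The concept produces independent samples, each equal to $i\in\{1,\dots,N\}$ with probability $p_i$. Expert $i$ predicts $i$ at every iteration. We write $\tilde p_i=1-p_i$.

### 2.1 | Three Update Rules

All weights $W_1,\dots,W_N$ start at $1/2$. At each iteration the winner $\lambda$ is the expert of largest weight, with ties going to the smallest index. The iteration is a *success* if the sample equals $\lambda$, and an *error* otherwise. Only $W_\lambda$ is updated. An error halves it. After a success:

- WMA leaves $W_\lambda$ unchanged.
- Winnow doubles $W_\lambda$.
- MEA doubles $W_\lambda$ if $W_\lambda<1/2$, and otherwise leaves it unchanged.

### 2.2 | Problem Formulation

**Assumption 2.** Some expert $\alpha$ has $p_\alpha>1/2$.

Let $\beta_1,\dots,\beta_{N-1}$ be the other experts, listed in cyclic order after $\alpha$.

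**Problem 1.** (*adaptiveness*) Expert $\beta_1$ has just become the winner. Find the mean number of iterations until $\alpha$ wins, and its maximum over all concepts with the given $p_\alpha$.

**Problem 2.** (*consistency*) Expert $\alpha$ has just become the winner. Find the mean number of iterations until another expert wins.

## 3 | A COMMON MARKOV CHAIN MODEL

A *turn* is a maximal run of iterations with the same winner. A turn may be infinite, in which case it is the last one. The first $N$ turns form *round* 1, the next $N$ form round 2, and so on.

**Lemma 1.** In all three algorithms, the experts take their turns in each round in the order $1,\dots,N$. During the turn of expert $\lambda$ in round $n$,

$$W_i=2^{-n-1}\ \text{ for } i<\lambda,\qquad W_i=2^{-n}\ \text{ for } i>\lambda. \tag{3}$$

The turn begins with $W_\lambda=2^{-n}$ and ends when $W_\lambda$ first equals $2^{-n-1}$.

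*Proof.* Suppose that (3) holds and $W_\lambda=2^{-n}$, as is true initially with $\lambda=n=1$. By the tie rule, $\lambda$ keeps winning as long as $W_\lambda\ge2^{-n}$, and the other weights stay fixed. Since $W_\lambda$ is only doubled, kept or halved, it can leave this range only by reaching $2^{-n-1}$. The weights are then in the starting configuration for expert $\lambda+1$ in round $n$ if $\lambda<N$, and for expert 1 in round $n+1$ if $\lambda=N$. The claim follows by induction. □

Define the *level* $R$ by $W_\lambda=2^{R-n-1}$. A turn starts at level 1 and ends on reaching level 0, at which point the next expert starts at level 1. The update rules become

$$R\ \longmapsto\ \begin{cases}\min(R+1,d)&\text{on a success, with probability } p_\lambda,\\ R-1&\text{on an error, with probability } \tilde p_\lambda.\end{cases} \tag{4}$$

Here the *depth* $d$ is $1$ for WMA and $\infty$ for Winnow. For MEA it is $n$, because $W_\lambda<1/2$ means $R<n$.

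*Remark 1.* By (3), the smallest weight is $2^{-n}$ if $\lambda=1$ and $2^{-n-1}$ otherwise. Hence $\lambda$, $R$ and $n$ are exactly the state variables in equations (1)–(3) of [1].

## 4 | ANALYSIS OF THE TWO METRICS

Following [1], we first solve both problems on the chain of pairs $(\lambda,R)$ with a fixed depth $d$.

- Let $h_A$ be the mean hitting steps from $(\beta_1,1)$ to the set $\{\lambda=\alpha\}$, and let $t_A$ be its maximum for the given $p_\alpha$.
- Let $t_C$ be the mean hitting steps from $(\alpha,1)$ to the set $\{\lambda\ne\alpha\}$.

For MEA, fixing $d=n$ gives the partial transition matrices (14) and (17) of [1], which define the metrics there.

### 4.1 | Mean Length of a Turn

**Lemma 2.** For $p\in[0,1]$ and $d\in\{1,2,\dots,\infty\}$, a turn with success probability $p$ and depth $d$ has mean length $F_d(p)$.

*Proof.* See Appendix A.1. □

This applies to every turn, since the samples drawn from the start of a turn onward are independent of the earlier ones and have the same distribution.

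### 4.2 | Adaptiveness of the Three Algorithms

The next lemma shows that the slowest concept puts all the non-preferred probability on one expert.

**Lemma 3.** If $x_1,\dots,x_m\ge0$ have sum $s<1/2$, then for every depth $d$,

$$\sum_{i=1}^m F_d(x_i)\le F_d(s)+m-1.$$

*Proof.* See Appendix A.2. □

**Proposition 1.** For every depth $d$,

$$h_A=\sum_{i=1}^{N-1}F_d(p_{\beta_i}),\qquad t_A=F_d(\tilde p_\alpha)+N-2. \tag{5}$$

*Proof.* Before $\alpha$ wins, each of $\beta_1,\dots,\beta_{N-1}$ takes exactly one turn. By Lemma 2 these turns have means $F_d(p_{\beta_i})$, which are finite because $p_{\beta_i}<1/2$. Adding them gives $h_A$. The $p_{\beta_i}$ sum to $\tilde p_\alpha$, so Lemma 3 gives $h_A\le F_d(\tilde p_\alpha)+N-2$. Since $F_d(0)=1$, equality holds when one $p_{\beta_i}$ equals $\tilde p_\alpha$ and the others are zero. □

The first formula in (5) also recovers equations (8), (16) and (19) of [1].

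### 4.3 | Consistency of the Three Algorithms

**Proposition 2.** For every depth $d$, we have $t_C=F_d(p_\alpha)$.

*Proof.* The iterations being counted form one turn of $\alpha$, so Lemma 2 applies. □

This completes the proof of (2).

### 4.4 | Comparison of the Three Algorithms

The sum (1) is geometric. In particular $F_1(p)=1/(1-p)$, while $F_\infty(p)$ equals $1/(1-2p)$ for $p<1/2$ and is infinite otherwise. Propositions 1 and 2 therefore give the formulas of [1] in their original form.

| Algorithm | Depth | Adaptiveness $t_A$ | Consistency $t_C$ |
|---|---|---|---|
| WMA | $1$ | $\dfrac1{p_\alpha}+N-2$ | $\dfrac1{\tilde p_\alpha}$ |
| MEA | $n$ | $\displaystyle\sum_{j=1}^n\frac{\tilde p_\alpha^{\,j-1}}{p_\alpha^{\,j}}+N-2$ | $\displaystyle\sum_{j=1}^n\frac{p_\alpha^{\,j-1}}{\tilde p_\alpha^{\,j}}$ |
| Winnow | $\infty$ | $\dfrac1{p_\alpha-\tilde p_\alpha}+N-2$ | $\infty$ |

For $p_\alpha<1$ all summands are positive. Both metrics of MEA then increase strictly with $n$, starting from the WMA values at $n=1$ and tending to the Winnow values.

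In the running MEA, a new round may begin before $\alpha$ is reached, which raises the depth by one. The same lemmas cover this case.

**Corollary 1.** Start MEA at $(\lambda,R)=(\beta_1,1)$ in round $n$, and let the round advance. For given $p_\alpha$, the largest mean number of iterations until $\alpha$ wins is

$$\begin{cases}F_n(\tilde p_\alpha)+N-2&\text{if }\alpha\in\{1,N\},\\ F_{n+1}(\tilde p_\alpha)+N-2&\text{if }1<\alpha<N.\end{cases}$$

*Proof.* If $\alpha\in\{1,N\}$, all $N-1$ turns lie in round $n$ and Proposition 1 applies. Otherwise Lemmas 1 and 2 give the mean

$$\sum_{i>\alpha}F_n(p_i)+\sum_{i<\alpha}F_{n+1}(p_i).$$

Since $F_n\le F_{n+1}$, Lemma 3 bounds this by $F_{n+1}(\tilde p_\alpha)+N-2$. The bound is attained when $p_1=\tilde p_\alpha$. □

The other five entries of the table hold for the running algorithms as they stand, because the depth is constant for WMA and Winnow and never changes within a turn.

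## 5 | A WORKED EXAMPLE

We check Corollary 1 directly against the update rule. Take MEA with $N=3$ and $(p_1,p_2,p_3)=(1/3,2/3,0)$, so that $\alpha=2$. When expert 3 begins its first turn, the weights are $(1/4,1/4,1/2)$. It errs at once, and expert 1 takes over with all weights equal to $1/4$.

Let $a$ and $b$ be the mean remaining lengths of this turn when $W_1=1/4$ and $W_1=1/2$, respectively. Conditioning on one sample gives

$$a=1+\tfrac13b,\qquad b=1+\tfrac13b+\tfrac23a,$$

so $a=9/4=F_2(1/3)$. Expert 2 therefore wins after $13/4$ iterations on average, as Corollary 1 states. With the depth held at $n=1$, the value would be $5/2$.

## 6 | CONCLUSION

WMA, Winnow and MEA are one cyclic procedure run at different depths. Consistency is the mean length of the preferred expert's turn, and adaptiveness is the largest mean total length of the other turns. Both are given by the single function $F_d$, and their derivation needs neither matrix inversion nor differentiation.

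## APPENDIX

## A PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 2

If $p=1$, the turn never ends and $F_d(1)=\infty$. So let $q=1-p>0$.

Suppose first that the turn ends almost surely. Let $v_j\in[0,\infty]$ be the expected number of its iterations that begin at level $j$. Each sample is independent of the past, so the expected numbers of successes and errors at level $j$ are $pv_j$ and $qv_j$.

The turn contains exactly one error at level 1, namely its last iteration. For $1\le j<d$, it moves from $j$ to $j+1$ exactly as often as from $j+1$ to $j$, because it starts and ends at levels at most $j$. Taking expectations gives

$$qv_1=1,\qquad qv_{j+1}=pv_j\quad(1\le j<d). \tag{A1}$$

Hence $v_j=p^{j-1}/q^j$, and the mean length is $\sum_j v_j=F_d(p)$.

The turn does end almost surely if $d<\infty$, since any $d$ consecutive errors end it. It also does so if $p<1/2$, since errors eventually outnumber successes by the law of large numbers. So if it is infinite with positive probability, then $d=\infty$ and $p\ge1/2$. In that case its mean length and the series (1) are both infinite. □

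### A.2 Proof of Lemma 3

Substituting $1/(1-x)=1+x+x^2+\cdots$ into (1) gives $F_d(x)=1+\sum_{k\ge1}a_kx^k$ for $0\le x<1/2$, with every $a_k\ge0$. The rearrangement is valid because all terms are nonnegative. Since $\sum_i x_i^k\le s^k$ for $k\ge1$,

$$\sum_{i=1}^m\bigl(F_d(x_i)-1\bigr)=\sum_{k\ge1}a_k\sum_{i=1}^m x_i^k\le\sum_{k\ge1}a_ks^k=F_d(s)-1. \tag{A2}$$

□
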